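# Which labels identify the concepts? A counting criterion for semialgebraic decoders, and the cost of style

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept-learning autoencoders such as CLAP model an image as a function of Gaussian concepts, whose distribution depends on a label, and Gaussian style variables, whose distribution does not. We ask which labels identify the concepts when each concept responds to only part of the label. We work in the noiseless population limit, with generic means and variances, and with continuous, one-to-one, proper, semialgebraic decoders. Let $d(S)$ be the number of independent label contrasts seen by a set $S$ of concepts, and let $k_s$ be the number of style variables. For $k_s\le2$, the concepts are identifiable exactly when $|S|+k_s\le 2d(S)$ for every set of at least two concepts. At $k_s=2$, sufficiency assumes a side condition on concepts that see a single contrast. For $k_s\ge3$, the exact condition is $|S|\le d(S)$. Style carries no information about the label, yet a third style variable can nearly double the number of label values required.

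## 1 Introduction

Suppose that a radiology department is deciding which diseases to annotate in its archive. It hopes to learn concepts, such as the shapes of the heart and lungs, from these annotations. Each concept is affected by a few of the diseases. The images also vary in ways that no disease affects, such as scanner settings. Will the chosen labels determine the concepts, and does the irrelevant variation matter?

Taeb et al. (2022) introduced a model for this situation, together with the method CLAP. Their analysis proposes that two label values suffice, whatever the number of style variables. Their supplement proposes a pairwise condition for concepts that respond to only some label changes. These conditions do not suffice (Sec. 3.1), and our aim is to find the ones that do.

We take the decoders to be semialgebraic. This covers networks built from ReLUs, products, quotients and square roots, including normalization layers and rational activations. Under the model and genericity assumptions of Sec. 2, our contributions are:

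1. We give a necessary and sufficient count for arbitrary patterns of dependence between concepts and labels (*Sec. 3*). With exactly two style variables, sufficiency needs a side condition. That condition is automatic in both families of designs in Sec. 4.
2. We determine the cost of style. With at most two style variables, a label contrast pays for two latent variables. With three or more, it pays for one concept.
3. We solve the multi-task setting, in which each concept responds to a subset of binary labels and all label combinations occur (*Sec. 4*).

### 1.1 Related work

Table 1 compares guarantees for $k_c$ concepts.

| Decoders | Condition on the labels | Effect of style | Exact? |
|---|---|---|---|
| Smooth (Kong et al., 2022) | $2k_c+1$ sufficiently varied values | none | sufficient only |
| Piecewise affine (Kivva et al., 2022) | none, for recovery up to an affine map | none | not applicable |
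| Semialgebraic (Theorem 1) | a count over sets of concepts | jump at $k_s=3$ | yes, generically* |

*Table 1. The asterisk refers to the side condition at $k_s=2$.*

**General decoders.** Khemakhem et al. (2020) identify latent variables from sufficiently varied auxiliary values. Kong et al. (2022) add an invariant block, whose size does not enter their bound. Buchholz et al. (2023) treat Gaussian latents with one intervention per variable. Zheng et al. (2025) give sufficient conditions on the structure linking classes to concepts.

**Restricted decoders.** Kivva et al. (2022) and Wu (2026) treat piecewise affine decoders. There, the map between two competing latent spaces is affine on each piece. For semialgebraic decoders it can be an algebraic function of any degree. We know of no earlier work that finds a label criterion for this class, or a jump in label complexity caused by style.

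**Borrowed ideas.** Èidlin (1972) proved that algebraic maps preserving a Gaussian law preserve its level sets; Lemma 1(b) is the version we need. Measure-preserving twists as counterexamples go back to Hyvärinen and Pajunen (1999). Our use of conics in Lemma 4 adapts Voisin's (2004) construction of volume-preserving correspondences on Calabi–Yau varieties. We localize these correspondences by the classical device of taking commutators. The Hellinger transform and the greedy bound for polymatroids are also standard.

## 2 Modeling concepts that respond to part of the label

Let $Y$ take each value in $\{1,\dots,m\}$ with positive probability. A vector of binary labels is treated as a single label, with one value for each combination that occurs. Following Taeb et al. (2022), let

$$
X=f(Z),\qquad Z=(Z_c,Z_s),\qquad Z\mid Y=y\ \sim\ P_y=\mathcal N\left(\begin{pmatrix}\mu_y\\ \mu_s\end{pmatrix},\begin{pmatrix}D_y&0\\0&\Sigma_s\end{pmatrix}\right). \tag{1}
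$$

Here $Z_c\in\mathbb R^{k_c}$ holds the concepts and $Z_s\in\mathbb R^{k_s}$ holds the style. The covariances are positive definite, and $D_y$ is diagonal. Put $k=k_c+k_s$.

**Assumption 1 (decoders).** Every decoder is continuous, one-to-one, proper and semialgebraic.

A *design* assigns to each concept $j$ a partition of the label values into at least two blocks. The mean and variance of concept $j$ are constant on each block. Let $E_j\subset\mathbb R^m$ be the space of vectors that are constant on these blocks. For a nonempty set $S$ of concepts, define

$$
r(S)=\dim\sum_{j\in S}E_j,\qquad d(S)=r(S)-1 .
$$

Every $E_j$ contains the all-ones vector $\mathbf 1$, so $d(S)$ counts the independent contrasts that $S$ sees.

**Assumption 2 (generic parameters).** The means and variances of the true concepts, one pair per concept and block, are algebraically independent over $\mathbb Q$.

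This excludes a Lebesgue null set of parameters. It places no condition on the true decoder.

We call the concepts *identifiable* if the following holds for every model of the form (1) that satisfies Assumption 1 and gives the same laws of $X\mid Y=y$. If $\hat f$ is its decoder, then the coordinates of $\hat f^{-1}(X)$ whose law depends on $Y$ equal those of $Z_c$, up to permutation, scaling and shift. The competing model may have any dimensions, design and parameters.

## 3 A counting criterion for identifiability

### 3.1 Why Gaussianity is not enough

The proof of Lemma 1 in Taeb et al. (2022) uses the statement that continuous one-to-one maps preserving Gaussianity are linear. Rotating a standard Gaussian through an angle that depends on the radius shows that this is false. The relevant question is which maps preserve all the $P_y$ at once.

If $h$ is such a map, then $f\circ h^{-1}$ fits the data exactly as well as $f$. The map $h$ also preserves the Bayes classifier. Neither reconstruction nor prediction can therefore distinguish $Z$ from $h(Z)$.

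### 3.2 Theoretical guarantees

Consider the following condition on the design:

$$
\text{for every set } S \text{ of at least two concepts,}\qquad
\begin{cases}|S|+k_s\le 2\,d(S)&\text{if } k_s\le 2,\\[2pt] |S|\le d(S)&\text{if } k_s\ge3.\end{cases}\tag{C}
$$

Call a concept *binary* if its partition has exactly two blocks. The side condition is:

(B) The lines $E_j/\mathbb R\mathbf 1$ of the binary concepts are linearly independent.

It holds vacuously when there are no binary concepts.

**Theorem 1 (which labels identify the concepts).** *Suppose that Assumptions 1 and 2 hold.*

1. *Suppose that (C) holds, and also (B) if $k_s=2$. Then the concepts are identifiable.*
2. *Suppose that (C) fails. Then the concepts are not identifiable. More precisely, for each finite $l\ge2$ there is a semialgebraic $C^l$ diffeomorphism $h$ of $\mathbb R^k$ that preserves every $P_y$ and transforms the concepts in a non-affine way.*

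The proof is in the Supplementary Material. The competitor $f\circ h^{-1}$ in part 2 has the true dimensions and the true prior, so knowing these does not help.

The inequalities $|S|\le d(S)$ suffice even without semialgebraicity (Remark 1 in Sec. A.2). With three style variables, restricting the decoders to be semialgebraic therefore brings no gain.

### 3.3 Why the third style variable matters

Informally, an algebraic map that preserves the $P_y$ must preserve volume and each of their densities. It can only move points along the common level sets of the densities. Such a motion is governed by integrals of a volume form, and these are usually transcendental.

The level sets of the style density are spheres. Arc length on a circle is transcendental, so two style variables offer little help. Area on a two-sphere has algebraic coordinates, by Archimedes' theorem. Three style variables can therefore absorb the Jacobian of a local motion of the concepts.

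## 4 Examples: using the criterion to choose labels

**Concepts that respond to the whole label.** Here $d(S)=m-1$ for every $S$. Binary concepts occur only when $m=2$. Theorem 1 gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $k_c\ge2$ and every partition consists of singletons. The concepts are identifiable exactly when*

$$
m\ \ge\ \begin{cases}\lceil (k_c+k_s)/2\rceil+1&\text{if }k_s\le2,\\ k_c+1&\text{if }k_s\ge3.\end{cases}
$$

Twenty concepts need 12 label values with two style variables, and 21 with three. If those three style variables were concepts instead, 13 values would identify all 23.

Two label values fail whenever $k_c\ge2$ and $k\ge3$. Generic parameters satisfy Assumption 1.2 of Taeb et al. (2022), so the identifiability conclusion of their Lemma 1 fails in these cases.

**Multi-task labels.** Let $Y$ range over $\{0,1\}^L$, and let concept $j$ respond to a nonempty set $L_j$ of tasks. Then $E_j$ is spanned by the monomials $\prod_{t\in A}y_t$ with $A\subset L_j$. For $k_s=2$, condition (C) forbids two binary concepts on the same task, so it implies (B).

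**Corollary 2.** *Under Assumptions 1 and 2, the concepts in a multi-task design are identifiable exactly when (C) holds, where $d(S)$ is the number of nonempty sets of tasks contained in some $L_j$ with $j\in S$.*

For example, give every pair of tasks two concepts. A set $S$ that involves $e$ pairs and $v$ tasks has $|S|\le2e$ and $d(S)=e+v$. With at most two style variables, the concepts are identifiable for every $L\ge2$. With three or more, they are identifiable only for $L\le3$.

## 5 Future Outlook

Theorem 1 leaves one case open: $k_s=2$, with (C) satisfied and (B) violated. Our counterexamples use cutoff functions, so smaller classes, such as polynomial decoders, may need fewer labels. It would also be useful to know how stable identification is with finitely many samples, and which individual concepts survive when (C) fails.

# Supplementary Material

## A Proofs of the theoretical results

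### A.1 Notation and tools

Write $z=(x,s)$ for concepts and style. After an affine change of $s$, the style is standard Gaussian. Put $E_j=\mathbb R\mathbf 1$ for a style index, and extend $r$ to all sets of latent indices.

Let $\mu_{jy}$ and $\sigma_{jy}^2$ be the mean and variance of coordinate $j$ under $P_y$. Define $a_j=(\sigma_{jy}^{-2})_y$ and $b_j=(\mu_{jy}\sigma_{jy}^{-2})_y$, both in $E_j$, and

$$
Q(z)=\sum_j\left(\tfrac12a_jz_j^2-b_jz_j\right).\tag{2}
$$

The entry $q_y$ of $Q$ is the negative log-density of $P_y$, up to a constant. The map $R=(q_y-q_1)_{y\ge2}$ depends only on $x$. We write $dz=dz_1\wedge\dots\wedge dz_k$.

A *symmetry* is a semialgebraic homeomorphism $h$ of $\mathbb R^k$ that preserves every $P_y$. Its concept part is $h_c$. A symmetry is *spurious* if it is the identity on a nonempty open set but $h_c\not\equiv x$. In that case $h_c$ is not affine.

*Nash* means semialgebraic and analytic. We use standard facts from Bochnak et al. (1998), resolution of singularities, and the following three facts.

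- **Rado (1942).** Generic vectors $a_j\in E_j$, $j\in T$, have rank $\min_{U\subset T}\big(r(U)+|T\setminus U|\big)$.
- **Edmonds (1965).** A finite family of vectors splits into two independent subfamilies if every subfamily has size at most twice its rank.
- **Transcendence.** If $\phi$ and $e^\phi$ are continuous and semialgebraic on a connected set, then $\phi$ is constant. Otherwise the exponential would be semialgebraic on an interval.

### A.2 Proof of Theorem 1

We state four lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1 (reduction to symmetries).**
*(a) If every symmetry has $h_c\equiv x$, the concepts are identifiable.*
*(b) Every symmetry satisfies $Q\circ h=Q$. On a dense open semialgebraic set, it is Nash with $\det Dh=\pm1$.*

Conversely, a semialgebraic $C^1$ diffeomorphism that preserves $Q$ and volume is clearly a symmetry.

**Lemma 2 (rigidity).** *Let $E_1,\dots,E_N\subset\mathbb C^n$ be subspaces defined over $\mathbb Q$, and put $r(T)=\dim\sum_{j\in T}E_j$. Fix an index $i$, and suppose that*

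$$
|T|\le2r(T)-1\ \text{ for all }T\ne\emptyset,\qquad |T|\le 2r(T)-2\ \text{ for all }T\ni i.\tag{3}
$$

*Define $Q:\mathbb C^N\to\mathbb C^n$ by (2), where the $a_j,b_j\in E_j$ have algebraically independent coordinates in rational bases. Let $\Gamma$ be an irreducible complex variety, and let $\kappa\ne0$ be a constant. Then $z_i'=z_i$ on $\Gamma$ in each of the following cases.*

*(a) $\dim\Gamma=N$, and $z,z':\Gamma\dashrightarrow\mathbb C^N$ are dominant, with $Q(z)=Q(z')$ and $dz'=\kappa\,dz$.*

*(b) $\dim\Gamma=N+1$, and $(z,w),(z',w'):\Gamma\dashrightarrow\mathbb C^N\times\mathbb C^*$ are dominant, with $Q(z)=Q(z')$ and $dz'\wedge d\log w'=\kappa\,dz\wedge d\log w$.*

**Lemma 3 (three style variables).** *If $k_s\ge3$ and $DR$ has rank less than $k_c$ everywhere, there is a spurious $C^l$ symmetry.*

**Lemma 4 (an overfull set).** *Let $k_s\le2$. Let $T$ be a set of latent indices that contains at least two concepts and has $|T|=2r-1$, where $r=r(T)$. There is a spurious $C^l$ symmetry in each of the following cases.*

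*(a) $r=2$, and the $a_j$, $j\in T$, are pairwise independent.*

*(b) $r\ge3$, and the $a_j$, $j\in T$, split into two independent families.*

**Proof of Theorem 1, part 1.** Let $h$ be a symmetry. Take a connected component of the open set in Lemma 1(b), and let $\Gamma\subset\mathbb C^{2k}$ be the Zariski closure of the graph of $h$ over it. Then $\Gamma$ is irreducible of dimension $k$. Its two projections $z,z'$ are dominant, and they satisfy $Q(z)=Q(z')$ and $dz'=\pm dz$.

*Case $k_s\le1$.* Rescale and shift the style coordinate, if there is one, so that all parameters are algebraically independent. Condition (3) holds for every concept $i$:

- For sets with at least two concepts, it follows from (C).
- A set with one concept has $|T|\le2$ and $r(T)\ge2$.
- The set containing only the style index has $|T|=r(T)=1$.

Lemma 2(a) and continuity give $h_c\equiv x$.

*A reduction.* For $k_s\ge2$, it suffices to show that $h_c(x,s)$ does not depend on $s$, for every symmetry. Indeed, write $h_c=g(x)$. Applying the same fact to $h^{-1}$ shows that $g$ is a homeomorphism, so $g$ is a symmetry of the model without style. That model also satisfies (C), so $g$ is the identity by the first case.

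*Case $k_s=2$.* Put $w=s_1+\mathrm is_2$ and $u=q_1$. Then $(x,w,u)$ are birational coordinates on $\mathbb C^k$, and $dz$ is a constant multiple of $dx\wedge d\log w\wedge du$. We have $u=u'$ on $\Gamma$. Each component of a general level set of $u$ is therefore as in Lemma 2(b), with $R$ in place of $Q$ and with subspaces $E_j/\mathbb R\mathbf 1$.

The rank function is now $d$. Condition (C) gives (3) for every non-binary concept $i$, so $h$ fixes all such concepts.

The identity $R\circ h_c=R$ now involves only binary concepts. By (B), it splits into one nonconstant quadratic equation for each of them. Hence $h_c(x,\cdot)$ takes finitely many values. It is continuous, so it is constant.

*Case $k_s\ge3$.* By (C) and Rado's theorem, the $a_j$ of the concepts are independent modulo $\mathbf 1$. Thus $DR$ has generic rank $k_c$, and $R^{-1}(R(x))$ is finite for a dense set of $x$. Since $R\circ h_c=R$, the map $h_c(x,\cdot)$ is constant for these $x$, and by continuity for all $x$.

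Lemma 1(a) completes the proof. ∎

**Proof of Theorem 1, part 2.** Suppose that $k_s\ge3$ and $|S|>d(S)$. The columns of $DR$ indexed by $S$ lie in a space of dimension $d(S)$, so Lemma 3 applies.

Suppose that $k_s\le2$. Adding the style indices to a set that violates (C) gives a set $T$ with at least two concepts and $|T|\ge2r(T)-1$. Take a minimal such $T$. Then $|T|=2r(T)-1$, since otherwise an index could be removed.

If $r(T)=2$, then $T$ contains at most one style index, and Lemma 4(a) applies by genericity.

Otherwise, we claim that every nonempty $U\subset T$ has $|U|\le2r(U)$. If $U$ has at least two concepts, this follows from the choice of $T$. If it has one, then $|U|\le3$ and $r(U)\ge2$. If it has none, then $|U|\le2$.

By Rado's theorem, every subfamily of $(a_j)_{j\in T}$ now has rank at least half its size. By Edmonds' theorem, Lemma 4(b) applies. ∎

**Remark 1.** The proof of Lemma 1(a) does not use semialgebraicity of the decoders. Suppose that $|S|\le d(S)$ for all $S$. Any homeomorphism preserving the $P_y$ preserves their likelihood ratios, so $h_c=g(x)$ as in the case $k_s\ge3$. Over each open cell of a suitable finite decomposition, $g$ is one of finitely many continuous semialgebraic branches of $R(x')=R(x)$. Hence $g$ is semialgebraic, and it is the identity by the case $k_s=0$.

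### A.3 Proof of Lemma 1

**(a)** Take a competing model and whiten its style. By properness, the images of $f$ and $\hat f$ both equal the support of $X$. Thus $\hat f^{-1}\circ f$ is a homeomorphism that sends each $P_y$ to $\hat P_y$. In particular, the latent dimensions agree.

Let $p_y$ be the density of $P_y$. For $t$ in the open probability simplex, $\int\prod_yp_y^{t_y}$ is invariant under bimeasurable bijections. Twice its logarithm is

$$
\sum_j\left(\frac{\langle t,b_j\rangle^2}{\langle t,a_j\rangle}-\log\langle t,a_j\rangle\right)+\text{a linear function of }t.
$$

Equate this expression for the two models. By the transcendence fact, $\prod_j\langle t,a_j\rangle/\prod_j\langle t,\hat a_j\rangle$ is constant. By homogeneity and unique factorization, we may permute and rescale the competing coordinates so that $\hat a_j=a_j$ for all $j$. It follows that

$$
\sum_j\frac{\langle t,b_j\rangle^2-\langle t,\hat b_j\rangle^2}{\langle t,a_j\rangle}
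$$

is linear in $t$, and so has no poles.

For a concept $i$, the vector $a_i$ is proportional neither to $\mathbf 1$ nor to any other $a_j$. Hence $\langle t,b_i\rangle^2=\langle t,\hat b_i\rangle^2$ on $a_i^\perp$, which gives $\hat b_i\in\pm b_i+\mathbb Ra_i$.

For the style indices, $\sum_j\langle t,\hat b_j\rangle^2=0$ on $\mathbf 1^\perp$, which gives $\hat b_j\in\mathbb R\mathbf 1$.

Sign changes and shifts now make the two priors equal. The competitor's label-dependent coordinates are those matched with concepts. After these normalizations, $\hat f^{-1}\circ f$ is a symmetry, and (a) follows.

**(b)** A semialgebraic homeomorphism is a Nash local diffeomorphism on a dense open semialgebraic set. There, change of variables gives

$$
|\det Dh|=\exp(q_y\circ h-q_y).
$$

By the transcendence fact, $q_y\circ h-q_y$ is constant on each of the finitely many components of this set. By continuity it is constant on $\mathbb R^k$. The constant is zero, because $h$ is onto and $q_y$ attains its minimum. ∎

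### A.4 Proof of Lemma 2

The assertion is algebraic, so automorphisms of $\mathbb C$ preserve it. They act transitively on algebraically independent tuples of a given length, and almost every complex tuple is algebraically independent. It therefore suffices to prove the lemma for almost every complex choice of the $a_j,b_j$.

**Step 1: an integral estimate.** Let $dV$ denote Lebesgue measure, and put

$$
I(t)=\int_{\mathbb C^N}(1+|z_i|^2)\,e^{-|Q(z)-ta_i|^2}\,dV(z).
$$

We show that, for almost every choice of parameters,

$$
I(0)<\infty\qquad\text{and}\qquad\liminf_{t\to\infty,\ t\in\mathbb N}I(t)=0.\tag{4}
$$

Put $\theta_i=1+\frac1{2N}$, and put $\theta_j=\frac12+\frac1{2N}$ for $j\neq i$. By (3), $\sum_{j\in T}\theta_j\le r(T)$ for every $T$. Let $\Pi_j$ be the orthogonal projection onto $E_j$. We claim that there is $c>0$ such that, for all $\omega_j\ge0$,

$$
\det\Big(\mathrm{Id}+\sum_j\omega_j\Pi_j\Big)\ge c\prod_j(1+\omega_j)^{\theta_j}.\tag{5}
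$$

Order the indices so that the $\omega_j$ decrease. Build a basis of $\mathbb C^n$ by taking $n_j=r(\{1,\dots,j\})-r(\{1,\dots,j-1\})$ unit vectors from each $E_j$ in turn, and then completing with other unit vectors. Fix one such basis for each ordering.

A unit vector $v\in E_j$ satisfies $(1+\omega_j)vv^*\preceq\mathrm{Id}+\omega_j\Pi_j$, and any unit vector satisfies $vv^*\preceq\mathrm{Id}$. Summing over the basis and taking determinants gives the lower bound $c\prod_j(1+\omega_j)^{n_j}$. The partial sums of the $n_j$ dominate those of the $\theta_j$, so summation by parts gives (5).

Now let the $a_j,b_j$ be independent standard complex Gaussian vectors in $E_j$. Then $Q(z)-ta_i$ is a centered complex Gaussian vector with covariance $\sum_j\omega_j\Pi_j$, where

$$
\omega_i=|z_i^2/2-t|^2+|z_i|^2,\qquad \omega_j=|z_j|^4/4+|z_j|^2\quad(j\ne i).
$$

The expectation of $e^{-|Q(z)-ta_i|^2}$ is the reciprocal of the determinant in (5). The integrals over $z_j$, $j\ne i$, converge because $\theta_j>1/2$. Hence

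$$
\mathbb E\,I(t)\le C\int_{\mathbb C}(1+|z_i|^2)(1+\omega_i)^{-\theta_i}\,dV(z_i).
$$

The contribution of $|z_i|\le1$ is finite and tends to zero. On the rest, substitute $v=z_i^2/2-t$. The contribution is then at most

$$
C'\int_{\mathbb C}\big(1+|v|^2+2|v+t|\big)^{-\theta_i}\,dV(v).
$$

Since $\theta_i>1$, this is finite, and it tends to zero by dominated convergence. Fatou's lemma gives (4). From now on, fix parameters that satisfy (4) and have $a_i\ne0$.

**Step 2: proof of (a).** Shrink $\Gamma$ so that $z$ and $z'$ are étale morphisms. Put $\lambda=z^*dV=|\kappa|^{-2}z'^*dV$ and $\delta=z_i'-z_i$. Let $\nu$ be the pushforward of $|\delta|^2\lambda$ under $Q\circ z=Q\circ z'$. Both $z$ and $z'$ have finite degree, so

$$
\int e^{-|c-ta_i|^2}\,d\nu(c)\le C\,I(t).\tag{6}
$$

In particular, $\nu$ is locally finite.

Let $g$ be the trace of $\delta$ under $z$, that is, its sum over the fibers of $z$. This is a rational function on $\mathbb C^N$. By Cauchy–Schwarz and (6), $\int|g|^2e^{-|Q|^2}dV<\infty$. A rational function is not locally square-integrable along a pole, so $g$ is a polynomial.

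Let $\psi\in C_c^\infty(\mathbb C^n)$. On every complex line parallel to the $i$th axis, $\psi\circ Q$ has compact support and $\bar g$ is antiholomorphic. Integration by parts on these lines gives

$$
\int\bar g\,\frac{\partial}{\partial z_i}(\psi\circ Q)\,dV=0.
$$

The integral converges absolutely, by Cauchy–Schwarz and $I(0)<\infty$. Write $\partial_a=\sum_ya_y\,\partial/\partial c_y$. By the chain rule and the definition of $g$, the last identity says that

$$
\int_\Gamma\bar\delta\,\big(z_i\,(\partial_{a_i}\psi)(Q)-(\partial_{b_i}\psi)(Q)\big)\,d\lambda=0.
$$

Taking the trace under $z'$ instead gives the same identity with $z_i'$ in place of $z_i$. Subtracting the two yields $\int\partial_{a_i}\psi\,d\nu=0$.

Since $\nu$ is real, the conjugate derivative of $\nu$ vanishes as well. Thus $\nu$ is invariant under translation by $\mathbb Ca_i$, and the left side of (6) does not depend on $t$. By (4), $\nu=0$. Hence $\delta=0$.

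**Step 3: proof of (b).** Choose a smooth projective model $W$ of $\mathbb C^N$ on which $Q$ extends to a morphism to $\mathbb P^n$. Let $W^\circ=Q^{-1}(\mathbb C^n)\subset W$. Since $I(0)<\infty$, the forms $dz$ and $z_i\,dz$ are locally square-integrable on $W^\circ$, and hence holomorphic there.

Replace $\Gamma$ by a smooth projective model on which $z,z':\Gamma\to W$ and $w,w':\Gamma\to\mathbb P^1$ are morphisms. Arrange that the divisors of $w$ and $w'$ jointly have simple normal crossings. Let $\Gamma^\circ$ be the common preimage of $W^\circ$. It is proper over $\mathbb C^n$.

The forms $\alpha=z_i\,dz$ and $\alpha'=z_i'\,dz'$ are holomorphic on $\Gamma^\circ$. Put

$$
\beta=\alpha'\wedge d\log w'-\kappa\,\alpha\wedge d\log w=\kappa\,(z_i'-z_i)\,dz\wedge d\log w.
$$

We first show that $\beta$ has no poles on $\Gamma^\circ$. Let $D$ be a prime divisor meeting $\Gamma^\circ$, along which $w$ and $w'$ have orders $e$ and $e'$. Taking residues in the hypothesis gives

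$$
e'\,dz'|_D=\kappa e\,dz|_D.
$$

- If both sides are nonzero, then $z|_D$ and $z'|_D$ are dominant. Part (a) gives $z_i=z_i'$ on $D$.
- If both sides vanish, then $e=0$ or $z|_D$ is not dominant, so $e\,\alpha|_D=0$. Likewise $e'\alpha'|_D=0$.

In either case the residue $e'\alpha'|_D-\kappa e\,\alpha|_D$ of $\beta$ vanishes. The poles of $\beta$ are at most simple, so $\beta$ is holomorphic.

For $\psi\in C_c^\infty(\mathbb C^n)$, the form $\Theta=\psi(Q)\,\alpha\wedge\bar\beta$ is smooth and compactly supported on $\Gamma^\circ$, of type $(N,N+1)$. It is closed. Indeed, $\bar\partial\Theta=0$ by type, and $\partial(\psi(Q)\alpha)$ is pulled back from an $(N+1,0)$-form on the $N$-dimensional variety $W^\circ$.

The function $\log|w|^2$ and its first derivatives are locally integrable. By type and Stokes' theorem,

$$
\int d\log w\wedge\Theta=\int d\log|w|^2\wedge\Theta=0.
$$

The same holds with $\alpha'$ and $w'$. Hence $\int\psi(Q)\,\beta\wedge\bar\beta=0$ for every $\psi$. So $\beta=0$, and $z_i'=z_i$. ∎

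### A.5 Proof of Lemma 3

Since $Q$ is a sum over coordinates, we may leave all but three style coordinates fixed.

Near a point where $DR$ has maximal rank, choose Nash coordinates $(R',v)$ for the concepts. Here $R'$ consists of components of $R$ that locally determine $R$, and $v$ is a nonempty list of concept coordinates. Write $dx=J(x)\,dR'\,dv$.

Near a general $s\in\mathbb R^3$, use $\varrho=|s|$ and the equal-area coordinates

$$
(\xi_1,\xi_2)=\sqrt{\frac{2}{1+s_3/\varrho}}\ \frac{(s_1,s_2)}{\varrho},\qquad ds=\varrho^2\,d\varrho\,d\xi_1\,d\xi_2 .
$$

With $u=q_1(x,s)$, we have, up to sign,

$$
dz=J\varrho\;dR'\,du\,dv\,d\xi_1\,d\xi_2.
$$

The factor $J\varrho$ is a function of $(R',u,v)$. Therefore $(R',\,u,\,v,\,J\varrho\,\xi_1,\,\xi_2)$ is a volume-preserving Nash chart. In this chart, $Q$ depends only on $(R',u)$.

Center the chart at the chosen point. Let $\chi$ be a semialgebraic $C^l$ bump function of the distance to the center, with small support. Multiply $v_1+\mathrm i\xi_2$ by $(1+\mathrm i\chi)/(1-\mathrm i\chi)$, and leave the other coordinates unchanged. This twist preserves $Q$ and volume, extends by the identity, and changes the concept $v_1$. ∎

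### A.6 Proof of Lemma 4

We leave the coordinates outside $T$ fixed. Put $N=2r-1$, and regard $Q$ as a map from $\mathbb R^N$ to $E=\sum_{j\in T}E_j\cong\mathbb R^r$.

**Proof of (a).** For general $c$, the projective closure $F_c$ of $\{Q=c\}$ is a smooth intersection of two quadrics in $\mathbb P^3$. Smoothness at infinity follows from pairwise independence of the $a_j$. Thus $F_c$ has genus one, and the form $\omega_c$ defined by $dz=\omega_c\wedge dQ$ is its translation-invariant differential. All its real points are affine, because $q_1$ has a positive definite quadratic part.

Choose a general real point $z^0$, and put $c^0=Q(z^0)$. Choose Nash sections $p(c,\epsilon)\in F_c(\mathbb R)$ near $(c^0,0)$, with $p(c^0,\epsilon)\ne p(c^0,0)$ for $\epsilon\neq0$. Let $\chi$ be a semialgebraic $C^l$ bump function supported near $c^0$, with $\chi(c^0)=1$. Using the group law on $F_c$, where $c=Q(z)$, define

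$$
h(z)=z+p(c,\epsilon\chi(c))-p(c,0).
$$

Extend $h$ by the identity where $\chi(c)=0$. The group law is algebraic in the family, so $h$ is a semialgebraic $C^l$ diffeomorphism. It preserves $Q$ and each $\omega_c$, and hence $dz$.

The map $h$ moves $z^0$. If $T$ contains a style index and $h$ fixed both concepts at $z^0$, it could only change the sign of the nonzero style coordinate. This is impossible for small $\epsilon$. So $h$ is spurious. ∎

For (b), we use the following localization lemma, which is proved in Sec. A.7.

**Lemma 5.** *Let $M$ be a Nash manifold of dimension $N+2$. Let $e_1,\dots,e_4:M\to\mathbb R^N$ be Nash submersions with*

$$
Q\circ e_1=Q\circ e_2,\qquad \sum_{j=1}^4e_j^*dz=0.
$$

*Suppose that the kernels $K_j$ of their differentials at a point $o$ have pairwise trivial intersections. Put $z^0=e_1(o)$, and let $V\subset\mathbb R^N$ be a subspace with $\dim(V\cap\ker DQ(z^0))\le1$. Then some compactly supported semialgebraic $C^l$ diffeomorphism $h$ preserves $Q$ and $dz$ and satisfies $h(z^0)-z^0\notin V$.*

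**Proof of (b).** We take $M$ to be a family of ellipses, each carrying four points with the same value of $Q$.

*Step 1: a plane.* The two independent families have sizes $r$ and $r-1$. Remove one index, called $0$, from the larger family. We can choose it so that the two remaining families, indexed by $I$ and $I'$, span distinct hyperplanes $H,H'$ of $E$.

Let $u$ and $v$ have supports exactly $I$ and $I'$. The vectors

$$
A=\tfrac12\sum_j a_ju_j^2,\qquad A'=\tfrac12\sum_j a_jv_j^2
$$

range over open subsets of $H$ and $H'$. Since $r\ge3$, we can choose $A\notin H'\cup\mathbb Ra_0$, and then $A'\notin H\cup\operatorname{span}(A,a_0)$.

Let $\Pi$ be the projection of $E$ onto $E/\operatorname{span}(A,A')$. Then $\Pi a_0\ne0$. The map $\Pi|_H$ is onto, with kernel $\mathbb RA$. All coefficients of $A$ are nonzero, so any $r-2$ of the $\Pi a_j$, $j\in I$, form a basis. The same holds for $I'$. We may therefore choose $p\in\mathbb R^N$ with

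$$
\sum_{j\in I}u_j\Pi(a_jp_j-b_j)=0,\qquad\sum_{j\in I'}v_j\Pi(a_jp_j-b_j)=0,\qquad g_0:=\Pi(a_0p_0-b_0)\ne0 .
$$

Then $\Pi Q$ is constant on the plane $\{p+\alpha u+\beta v\}$. Complete $\Pi Q$ to linear coordinates $(q,\rho,\Pi Q)$ of $Q$ such that, on this plane, $q$ and $\rho$ have quadratic parts $\alpha^2$ and $\alpha^2+\beta^2$. Move $p$ within the plane so that $\rho=\alpha^2+\beta^2+\text{const}$ there. Put $G=(\rho,\Pi Q)$.

*Step 2: the family of ellipses.* Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$. Define

$$
M=\{\gamma\in\mathcal T_1^N: G\circ\gamma\text{ is constant}\},\qquad \gamma_0(\theta)=p+\Lambda(u\cos\theta+v\sin\theta),
$$

where $\Lambda$ is large. We work near $\gamma_0\in M$. Put $L\eta=DG(\gamma_0)\eta$ and

$$
\mathcal K(\theta_*)=\{\eta\in\mathcal T_1^N:L\eta=0,\ \eta(\theta_*)=0\}.
$$

We claim that, for every $\theta_*$:

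- (i) $\dim\mathcal K(\theta_*)\le2$.
- (ii) If $\eta\in\mathcal K(\theta_*)$ is parallel to $\gamma_0'$ at a second point, then $\eta=0$.

We use an elementary fact, which we call $(*)$. If $\alpha,\beta\in\mathcal T_1$ satisfy $\alpha\cos\theta+\beta\sin\theta\equiv0$, then $(\alpha,\beta)$ is a constant multiple of $(-\sin\theta,\cos\theta)$. In particular, if the pair vanishes at one point, it is zero.

Write $\eta\in\mathcal K(\theta_*)$ as a part in $\operatorname{span}(u,v)$ plus a part $\nu$ that vanishes in one fixed coordinate of $I$ and one of $I'$. The equation $D(\Pi Q)(\gamma_0)\eta=0$ becomes

$$
(\Lambda\cos\theta\,U+U_0)\,\nu_I+(\Lambda\sin\theta\,U'+U_0')\,\nu_{I'}+g_0\,\nu_0=0.\tag{7}
$$

Here $U,U_0,U',U_0'$ are constant square matrices of size $r-2$, and $U,U'$ are invertible by Step 1. If $\nu=0$, then the equation $D\rho(\gamma_0)\eta=0$ and $(*)$ give $\eta=0$.

Suppose that $\nu_0=0$. Divide (7) by $\Lambda$ and let $\Lambda\to\infty$. By $(*)$, the limiting linear map is injective on pairs $(\nu_I,\nu_{I'})$ that vanish at $\theta_*$. By compactness, injectivity persists for large $\Lambda$, uniformly in $\theta_*$. Hence $\eta\mapsto\nu_0$ is injective on $\mathcal K(\theta_*)$. Since $\nu_0\in\mathcal T_1$ vanishes at $\theta_*$, this proves (i).

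In (ii), $\nu$ vanishes at two points. It is therefore a fixed nonzero element of $\mathcal T_1$ times a constant vector. Cancel this factor in (7), and compare the coefficients of $\cos\theta$, $\sin\theta$ and $1$. This gives $\nu=0$, and proves (ii).

The map $L$ sends the $(4r-2)$-dimensional space $\{\eta:\eta(\theta_*)=0\}$ into the $(4r-4)$-dimensional space of elements of $\mathcal T_2^{r-1}$ vanishing at $\theta_*$. By (i), it is onto and $\dim\mathcal K(\theta_*)=2$. Hence $M$ is a Nash manifold near $\gamma_0$, of dimension $3N-4(r-1)=N+2$.

*Step 3: four points.* Put $\theta_1=\pi/4$ and $g(\theta)=q(\gamma(\theta))-q(\gamma(\theta_1))$. At $\gamma_0$, we have $g=\Lambda^2(\cos^2\theta-\frac12)+O(\Lambda)$. So, for $\gamma$ near $\gamma_0$, the polynomial $g$ has four simple real roots $\theta_j(\gamma)$.

Define $e_j(\gamma)=\gamma(\theta_j(\gamma))$. These maps are Nash, and $Q\circ e_j$ does not depend on $j$.

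Rotating the parameter of $\gamma$ so that its $j$th root moves to $\theta_1$ is a local diffeomorphism of $M$; its inverse is a map of the same kind. It turns $e_j$ into evaluation at $\theta_1$. It follows that $K_j\cong\mathcal K(\theta_j)$ has dimension two, so $e_j$ is a submersion. By (ii), the $K_j$ have pairwise trivial intersections.

*Step 4: the volume relation.* Let $\sigma$ be coordinates on any $N$-dimensional submanifold of $M$, and put

$$
\Delta(\theta)=\det\begin{pmatrix}\partial_\sigma\gamma&\gamma'\\ \partial_\sigma g&g'\end{pmatrix}.
$$

Implicit differentiation and the Schur complement give $\det\partial_\sigma e_j=\Delta(\theta_j)/g'(\theta_j)$.

We show that $\Delta\in\mathcal T_1$. Subtracting $Dq(\gamma)$ times the upper block from the last row makes that row independent of $\theta$.

Next, some maximal minor $\mu(\theta)$ of $DG(\gamma(\theta))$ has degree exactly $r-1$. Indeed, the $a_j$ with $j\in I\cup I'$ span $E$, and the corresponding coordinates of $\gamma$ have nonzero top Fourier coefficients. Replace the $r-1$ upper rows indexed by this minor with $DG(\gamma)$ times the upper block. This multiplies the determinant by $\pm\mu$. The new rows are $(\partial_\sigma(G\circ\gamma),0)$, which do not depend on $\theta$.

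Only $N-(r-1)=r$ rows now depend on $\theta$, and each has degree at most one. Thus $\deg(\mu\Delta)\le r$, and $\deg\Delta\le1$.

Since $g$ has degree two, the form $\Delta\,d\theta/g$ is regular at $0$ and $\infty$ in the variable $e^{\mathrm i\theta}$. Its residues $\Delta(\theta_j)/g'(\theta_j)$ therefore sum to zero. This proves $\sum_je_j^*dz=0$.

*Step 5: conclusion.* Let $V$ be the span of the style axes in $T$. If $\dim V=2$, move the base point slightly so that the style part of its image under $e_1$ is nonzero. This is possible because $e_1$ is a submersion. Then $\dim(V\cap\ker DQ(z^0))\le1$, and Lemma 5 gives a spurious symmetry. ∎

### A.7 Proof of Lemma 5

For $j=3,4$, let $t_j$ be a general linear functional of $e_j-e_j(o)$. By the kernel assumption, $(dt_3,dt_4)$ is invertible on $K_1$. Moreover, $dt_4$ is nonzero on $K_3$, and $dt_3$ is nonzero on $K_4$. Hence $(z,t_3,t_4)$, with $z=e_1$, is a Nash chart near $o$.

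Consider an $N$-dimensional submanifold on which $e_3$ and $e_4$ both take values in $C^1$ hypersurfaces. On it, $e_3^*dz=e_4^*dz=0$, so $e_2^*dz=-e_1^*dz$. In particular, $\tau(z)=e_2(z,0,0)$ is a local diffeomorphism with Jacobian $-1$ that preserves $Q$.

Complete $t_j$ to linear coordinates $(t_j,\tilde p_j)$ of $e_j-e_j(o)$, and put $p_j(z)=\tilde p_j(z,0,0)\in\mathbb R^{N-1}$. At $z^0$, the kernels of $dp_3$ and $dp_4$ are

$$
de_1(K_3\cap\ker dt_4)\qquad\text{and}\qquad de_1(K_4\cap\ker dt_3).
$$

These are distinct lines, because $K_3\cap K_4=0$ and $de_1$ is injective on $\ker dt_3\cap\ker dt_4$. So $(p_3,p_4)$ is injective on a small closed ball $B$ around $z^0$.

Let $f_3$ be a compactly supported semialgebraic $C^l$ function on $\mathbb R^{N-1}$. For small $\epsilon$, the submanifold

$$
\{t_3=\epsilon f_3(\tilde p_3),\ t_4=0\}
$$

is a graph $t_3=t(\epsilon,z)$ over $B$. On it, $e_3$ and $e_4$ take values in hypersurfaces. Therefore

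$$
\phi_{3,\epsilon}(z)=\tau^{-1}\big(e_2(z,t(\epsilon,z),0)\big)
$$

preserves $Q$ and $dz$. This map is semialgebraic and jointly $C^l$ in $(\epsilon,z)$. It is the identity outside the tube $\{z:p_3(z)\in\operatorname{supp}f_3\}$.

Its derivative in $\epsilon$ at zero is $(f_3\circ p_3)\,\xi_3$, where $\xi_3=(D\tau)^{-1}\partial_{t_3}e_2$. We have $\xi_3(z^0)\ne0$ because $K_1\cap K_2=0$. The field $(f_3\circ p_3)\,\xi_3$ is divergence-free for every $f_3$, which forces $dp_3(\xi_3)=0$.

Define $\phi_{4,\epsilon}$ and $\xi_4$ in the same way from a function $f_4$. The vectors $\xi_3(z^0)$ and $\xi_4(z^0)$ are independent and lie in $\ker DQ(z^0)$. One of them, say $\xi_4(z^0)$, therefore lies outside $V$.

Choose $f_3(0)=1$ and $f_4(0)=0$, with $\xi_3(f_4\circ p_4)=1$ at $z^0$. Choose their supports so small that the two tubes meet only in the ball concentric with $B$ of one quarter its radius.

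Let $h$ be the commutator of $\phi_{3,\epsilon}$ and $\phi_{4,\epsilon'}$. Consider the shell between one half and three quarters of the radius of $B$. Each of its points is at a uniformly positive distance from at least one tube. For small $\epsilon,\epsilon'$, the commutator is therefore the identity on this shell. Extend it by the identity outside the shell.

The resulting map is compactly supported and $C^1$-close to the identity, so it is a diffeomorphism. It preserves $Q$ and $dz$. Finally,

$$
h(z^0)-z^0=\pm\epsilon\epsilon'\,\big[(f_3\circ p_3)\xi_3,\ (f_4\circ p_4)\xi_4\big](z^0)+o(\epsilon\epsilon')=\pm\epsilon\epsilon'\,\xi_4(z^0)+o(\epsilon\epsilon').
$$

For small nonzero $\epsilon$ and $\epsilon'$, this vector is not in $V$. ∎
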